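# An Instance-Optimal Adaptive Algorithm for Eigensubspace Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately a moving eigensubspace can be tracked in high dimension, and we give one adaptive algorithm that reaches this accuracy on every admissible trajectory. The data are independent Gaussian vectors of dimension $N\to\infty$, made of white noise and a signal of fixed rank $p$ and bounded power. The signal covariance may drift and jump, provided that it is piecewise continuous on the scale of $N$ samples. The signal power that any rotation-equivariant estimator can capture from $O(N)$ samples is bounded in terms of the unique maximizer of an explicit cost function. Our algorithm attains the bound, except during $o(N)$ samples after a jump. It knows only $p$, performs $O(pN\ln^2N)$ operations per sample, and stores $N^{2+o(1)}$ numbers. For orthogonal sources in stationary drift, we find the long-record limit in closed form.**

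***Index Terms*—Adaptive estimation, eigensubspace, instance optimality, principal component, tracking.**

## I. Introduction

Adaptive algorithms for principal component analysis usually trade tracking accuracy against cost. Kang, Chatterjee, and Roychowdhury [1] propose a quasi-Newton algorithm whose penalty coefficient needs no prior knowledge of the data. In their experiments it converges faster than PASTd [2] and follows an abrupt change of covariance. It costs $O(pN^2)$ operations per sample instead of $O(pN)$, and its forgetting factor has to be chosen for the application. Comparisons of this kind leave open how well the best possible tracker does, and whether it must be expensive or tuned to the motion.

For a fixed subspace, the high-dimensional accuracy is known exactly [3], [4]. For a moving one, Bienstock *et al.* [5] find the order of the minimax error under bounded drift, and [6] gives guarantees for piecewise constant subspaces. Reeves [7] and Chen *et al.* [8] compute the mutual information of finitely many coupled low-rank observations with known parameters. Limits for dynamic network models are studied in [9] and [10]. The closest algorithms are the spectral methods of Yang *et al.* [11] for multi-view Wigner models and of Du *et al.* [12] for two-view models. They reach the threshold for nontrivial recovery, and those of [12] do so without knowing the parameters.

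This paper gives the exact limit for each individual trajectory of a low-rank Gaussian signal in white noise, under Assumptions A1)–A3) below. A single untuned algorithm attains it in nearly linear time per sample. Asymptotically, the algorithm is as good as an estimator that has the same $O(N)$ samples, unlimited computing power, and knowledge of the whole trajectory up to one rotation. The proofs use the formula of [7], a hidden concavity of the resulting cost function, and an eigenvector equation satisfied by the posterior mean.

Section II studies the cost function and states the limit. Section III presents the algorithm and its analysis. Section IV evaluates the limit for stationary and nonstationary data, and Section V concludes.

## II. Landscape of the Cost Function

We observe
$$\mathbf x_k=\Phi_k\mathbf s_k+\mathbf z_k\in\mathbb R^N,\qquad R_k=E[\mathbf x_k\mathbf x_k^T]=I+\Phi_k\Phi_k^T, \tag{1}$$
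where the $\Phi_k\in\mathbb R^{N\times p}$ are deterministic and all $\mathbf s_k,\mathbf z_k$ are independent standard Gaussian vectors. The present time is $0$. The *window* is $-\lfloor TN\rfloor<k\le0$. We fix $p$ and $T>0$, take one trajectory $\{\Phi_k\}$ for each $N$, and let $N\to\infty$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

*Assumption A1):* There is a constant $B\ge1$ such that $\|\Phi_k\|_F\le B$ in the window.

*Assumption A2):* For every $\varepsilon>0$, the window can be cut into intervals within which $\|\Phi_j-\Phi_k\|_F\le\varepsilon$, and the number of intervals stays bounded as $N\to\infty$.

A2) holds if the total variation is bounded. It also holds if $\Phi_k$ is uniformly Hölder in $k/N$ apart from a bounded number of jumps. The signal eigenvalues may change, cross, or vanish.

An estimate is an orthogonal projector $\Pi$ of rank $p$. We measure it by the *captured power* $\|\Pi\Phi_0\|_F^2=\operatorname{tr}\Pi(R_0-I)$. For $p=1$, this is the signal power times the squared direction cosine used in [1].

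Let $\psi(x)=x-\ln(1+x)$. On symmetric matrices $0\preceq Q\prec I$, we maximize
$$J(Q)=\frac1N\sum_{k\in\text{window}}\operatorname{tr}\psi(\Phi_k^TQ\Phi_k)-\operatorname{tr}\psi(-Q). \tag{2}$$
This is a special case of
$$J(Q)=\sum_l\delta_l\operatorname{tr}\psi(\kappa_l^TQ\kappa_l)-\operatorname{tr}\psi(-Q), \tag{3}$$
with finitely many weights $\delta_l>0$ and matrices $\kappa_l$. The function $J$ need not be concave in $Q$, but it is concave in $Q^2$.

*Theorem 1:* Every function of the form (3) has a unique maximizer $Q^*$, and
$$J(Q^*)-J(Q)\ge\tfrac14\|Q-Q^*\|^4. \tag{4}$$

*Proof:* For $M\succeq0$, concavity in $r$ and differentiation give
$$\operatorname{tr}\psi(M)=\max_{0\preceq r\prec I}\{\operatorname{tr}Mr-\operatorname{tr}\psi(-r)\}, \tag{5}$$
attained only at $r=M(I+M)^{-1}$. Hence $J(Q)=\max_r\Psi(Q,r)$, where
$$\Psi(Q,r)=\sum_l\delta_l\left[\operatorname{tr}(\kappa_l^TQ\kappa_lr_l)-\operatorname{tr}\psi(-r_l)\right]-\operatorname{tr}\psi(-Q). \tag{6}$$
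Substitute $Q=X^{1/2}$ and $r_l=Y_l^{1/2}$. By Lieb's theorem [13], $\operatorname{tr}(\kappa^TX^{1/2}\kappa Y^{1/2})$ is jointly concave in $X,Y\succeq0$. Moreover,
$$\operatorname{tr}\psi(-X^{1/2})=\sum_{j\ge2}\frac1j\operatorname{tr}X^{j/2}.$$
Every term is convex, and the term $j=4$ is $\|X\|_F^2/4$. Partial maximization preserves concavity, so $J(X^{1/2})+\|X\|_F^2/4$ is concave.

A maximizer exists because $J\to-\infty$ as $\|Q\|\to1$. Strong concavity gives $J(Q^*)-J(Q)\ge\|Q^2-Q^{*2}\|_F^2/4$. The standard inequality $\|Q-Q^*\|^2\le\|Q^2-Q^{*2}\|$ for positive semidefinite matrices yields (4). ∎

Three facts will be used later. First, put $\Gamma(r)=\sum_l\delta_l\kappa_lr_l\kappa_l^T$. By (5), the maximizer of $\Psi$ satisfies
$$Q=I-(I+\Gamma(r))^{-1},\qquad r_l(I-r_l)^{-1}=\kappa_l^TQ\kappa_l. \tag{7}$$
Second, (7) shows that $Q^*$ is supported on the span of the $\kappa_l$. Embedding the $\kappa_l$ isometrically in a larger space therefore changes nothing. Third, since $0\le\psi'\le1$ on $[0,\infty)$, for $\|\kappa\|_F,\|\kappa'\|_F\le B$ we have
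$$|\operatorname{tr}\psi(\kappa^TQ\kappa)-\operatorname{tr}\psi(\kappa'^TQ\kappa')|\le2B\|\kappa-\kappa'\|_F. \tag{8}$$

With $Q^*$ the maximizer of (2), define
$$P^*=\operatorname{tr}(\Phi_0^TQ^*\Phi_0). \tag{9}$$

Call an estimator *equivariant* if applying an orthogonal matrix $O$ to all samples turns $\Pi$ into $O\Pi O^T$, in distribution. Exact eigendecomposition with any forgetting factor is equivariant. So are the algorithms of [1] and [2] when initialized isotropically.

*Theorem 2:* Let A1) and A2) hold. Let $O$ be a uniformly random orthogonal matrix, and let the data be generated by $\{O\Phi_k\}$. Every possibly randomized estimate computed from the samples in the window and from $\{\Phi_k\}$ satisfies
$$E\|\Pi O\Phi_0\|_F^2\le P^*+o(1).$$
In particular, under (1), every equivariant estimator that uses only the window satisfies $E\|\Pi\Phi_0\|_F^2\le P^*+o(1)$.

*Proof:* See Appendix C. ∎

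## III. Algorithm Derivation and Analysis

A forgetting factor gives each sample a scalar weight. We give each sample a matrix weight.

A *taper* consists of an integer $a\ge1$ and matrices $c_1,\dots,c_L\in\mathbb R^{m\times p}$. Divide the most recent samples of a record into $L$ consecutive blocks of length $\lfloor N/a\rfloor$, and let $l(k)$ be the block containing sample $k$. For $W\in\mathbb R^{N\times m}$, define
$$\mathcal A(W)=\frac1N\sum_k\mathbf x_k\mathbf x_k^T\,W\,c_{l(k)}c_{l(k)}^T. \tag{10}$$
For $m=1$, this is multiplication by a weighted sample covariance.

The reason for (10) is as follows. Suppose that, up to an unknown isometry, $\Phi_k$ equals $\kappa_l$ on block $l$. Put
$$c_l=(I+\Gamma)^{-1/2}\kappa_l(I+\kappa_l^T\kappa_l)^{-1/2},\qquad\Gamma=\frac1a\sum_l\kappa_l\kappa_l^T. \tag{11}$$
Appendix D shows that a rescaled posterior mean of the isometry is then an approximate eigenvector of $\mathcal A$ with eigenvalue one. It also shows that this eigenvalue is separated from the noise spectrum once weak components are pruned. Randomized subspace iteration [14] therefore finds a small subspace that nearly contains the eigenvector. Since the $\kappa_l$ are unknown, we pool the subspaces from several tapers and let fresh samples choose within the pool.

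Fix a list of all tapers with rational entries. Put
$$D=\lceil(\ln N)^{1/5}\rceil,\qquad b=\lceil N/D\rceil.$$
A taper is *active* if it is among the first $D$ in the list and has $a,L,m\le D$. Divide time into frames of $b$ samples, and read missing samples as zero. At the end of frame $j$, start the following computation.

1. For each active taper, form (10) from the record that ends with frame $j-1$. Draw $D$ independent standard Gaussian $N\times m$ matrices, and apply $\mathcal A$ to each of them $D\lceil\ln N\rceil$ times.
2. Let $U$ be an orthonormal basis for the columns of all resulting matrices, together with $p$ isotropic random vectors.
3. Form $\hat R=b^{-1}\sum_kU^T\mathbf x_k\mathbf x_k^TU$, summing over frame $j$. Let $\Pi$ project onto the image under $U$ of its $p$ principal eigenvectors.

The work is spread over frame $j+1$, and the result is reported during frame $j+2$. The algorithm is equivariant. It is also invariant to scaling of the data, so it does not need the noise level.

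*Assumption A3):* $\max_{-3b\le k\le0}\|\Phi_k-\Phi_0\|_F\to0$.

A3) excludes a jump in the immediate past. Under A2), for each $\varepsilon>0$, only $O(b)=o(N)$ instants of the window have a variation larger than $\varepsilon$ in their preceding $3b$ samples.

*Theorem 3:* The algorithm performs $O(pN\ln^2N)$ arithmetic operations per sample and stores $O(DN^2)$ numbers. For every $T$ and every sequence of trajectories satisfying A1)–A3), its estimate at time $0$ satisfies
$$E\|\Pi\Phi_0\|_F^2\ge P^*-o(1).$$

*Proof:* One application of (10) involves at most $DN$ samples and costs $O(pDN^2)$ operations. A frame needs at most $D^3\lceil\ln N\rceil$ applications. Dividing by $b$ gives $O(pD^5N\ln N)$ operations per sample. The basis $U$ has at most $D^3+p$ columns, so the other steps cost less; it suffices to solve the small eigenproblem to accuracy $1/N$. The stored samples dominate the memory. The performance bound is proved in Appendix D. ∎

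Thus, under A1)–A3), $P^*$ is the exact asymptotic optimum for equivariant estimators on the window. The same algorithm attains it for all $T$, all $B$, and all admissible trajectories.

## IV. Performance with Stationary and Nonstationary Data

### A. Constant Covariance and Abrupt Changes

Let $p=1$, and let $\Phi_k$ be constant with squared norm $\beta$. Then (2) reduces to $T\psi(\beta q)-\psi(-q)$. The optimal squared direction cosine is its maximizer,
$$q=\frac{(T\beta^2-1)_+}{T\beta^2+\beta},$$
which is the known accuracy of the sample eigenvector [3].

For one abrupt change, as in the experiment of [1], the sum in (3) has two terms. The optimal recovery curve is then found by maximizing over a matrix of order at most $2p$.

### B. Stationary Drift

Let $S_1,\dots,S_p\ge0$ be even, integrable drift spectra, and let $K_i(t)=\int S_i(f)\cos(2\pi ft)\,df$.

*Theorem 4:* Suppose that, for every $T$,
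$$\Phi_j^T\Phi_k-\operatorname{diag}\big(K_i((j-k)/N)\big)\to0$$
uniformly over the window. Then $P(T)=\lim_NP^*$ exists. As $T\to\infty$, it increases to $\sum_iP_i$, where $P_i\ge0$ solves
$$\psi(P_i)=\max_{0\le r<1}\left\{\int\psi(rS_i(f))\,df-\psi(-r)\right\}. \tag{12}$$

*Proof:* See Appendix E. ∎

Equation (12) plays the role that the Yovits–Jackson formula plays in causal linear filtering (see [15]). For Gauss–Markov drift, $K_i(t)=\beta e^{-|t|/\tau}$, the integral equals $\beta r-(\sqrt{1+2\beta r\tau}-1)/\tau$. Differentiating in $r$ shows that $P_i>0$ exactly when $\int S_i^2>1$. This is the analog of the detectability condition in [9].

## V. Conclusion

For a fixed-rank Gaussian signal in white noise, under A1)–A3), the best tracking accuracy on each trajectory is given by a concave program. Attaining it asymptotically requires neither a model of the motion nor $O(pN^2)$ work per sample. We have not proved a rate of convergence, and the slowly growing list of tapers is not meant for small $N$. The storage remains slightly more than quadratic. Colored noise and dependent snapshots are not covered.

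## Appendix

Constants $C$ depend only on $p,B,T$. The symbol $o(1)$ refers to $N\to\infty$ with all else fixed, and means convergence in probability for random quantities.

### A. Results Used

For a random vector $\theta$ and an independent standard Gaussian vector $z$, let $\mathrm{KL}(\theta)$ be the relative entropy of $\theta+z$ with respect to $z$. It equals $\frac12E|\theta|^2-I(\theta;\theta+z)$. All signals below have finite moments of every order.

*F1) Gaussian channels* [15], [16]. Along $\theta_u=\theta+u(\theta'-\theta)$, the derivative of $\mathrm{KL}(\theta_u)$ is $E\langle E[\theta_u\mid\theta_u+z],\theta'-\theta\rangle$. Hence
$$|\mathrm{KL}(\theta)-\mathrm{KL}(\theta')|\le\max(\|\theta\|_{L^2},\|\theta'\|_{L^2})\,\|\theta-\theta'\|_{L^2}.$$
For $\theta=(\theta_0,\sqrt t\,\theta_1)$, the derivative in $t$ is $\frac12E|E[\theta_1\mid\theta+z]|^2$, and it is nondecreasing in $t$.

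*F2) Reeves' formula* [7, Corollary 1], written for Gaussian rows and in terms of KL. Let $\zeta_1,\dots,\zeta_\nu$ be independent $\mathcal N(0,I_d)$. Fix $\Lambda\succeq0$ and finitely many $d\times d$ matrices $M_\alpha$. Let $\theta$ consist of all $\Lambda^{1/2}\zeta_i$ and all $\nu^{-1/2}\zeta_i^TM_\alpha\zeta_j$, with $(i,j)$ ordered. Then
$$\frac2\nu\mathrm{KL}(\theta)\to\max_{0\preceq G\preceq I}\ \inf_{\Lambda'\succeq0}\Big\{\operatorname{tr}\psi(\Lambda+\Lambda')-\operatorname{tr}\Lambda'G+\sum_\alpha\operatorname{tr}(M_\alpha^TGM_\alpha G)\Big\}. \tag{13}$$

*F3) Norm of a Gaussian matrix* [17], combined with Lehner's formula [18]. Let $\mathbf X$ be a centered symmetric $d\times d$ matrix with jointly Gaussian entries. Let $\sigma^2=\|E\mathbf X^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. For every $\mathbf Y\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,
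$$\|\mathbf X\|\le\|\mathbf Y^{-1}+E[\mathbf{XYX}]\|+C_0\sqrt{v\sigma}\,(\ln d)^{3/4}+C_0vt,$$
where $C_0$ is an absolute constant.

### B. Reduction to a Block Model

To prove Theorems 2 and 3, it suffices to prove their bounds, with an arbitrarily small error, along a further subsequence of any given subsequence.

Fix $\varepsilon\in(0,1)$. Take a large integer $a$, and put $\delta=1/a$, $L=\lfloor Ta\rfloor$, and $\nu=\lfloor N/a\rfloor$. Use $L$ blocks of length $\nu$ ending at time $0$. On each block, replace $\Phi_k$ by one of its values, except that on block 1 and before it we use zero.

The block values and $\Phi_0$ lie in a space of dimension $m=p(L+1)$. Along a subsequence, their coordinates in that space converge. By A2), for large $a$ we obtain fixed matrices $\kappa_0,\dots,\kappa_L\in\mathbb R^{m\times p}$, with $\kappa_1=0$ and $\|\kappa_l\|_F\le B$, and isometries $V\in\mathbb R^{N\times m}$ such that
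$$\limsup_N\frac1N\sum_k\|\Phi_k-V\kappa_{l(k)}\|_F^2<\varepsilon^2,\qquad\|\Phi_0-V\kappa_0\|_F\to0. \tag{14}$$
Here $l(k)=1$ also for the window samples before block 1. Shifting the blocks by $o(N)$ samples preserves (14).

Let $\bar J$ be (3) with weights $\delta$ and matrices $\kappa_1,\dots,\kappa_L$. Let $\bar Q$ be its maximizer, and put $\bar P=\operatorname{tr}\kappa_0^T\bar Q\kappa_0$. By (8), the replacement changes (2) uniformly by at most $C\varepsilon+o(1)$. Theorem 1 gives
$$|\bar P-P^*|\le C\varepsilon^{1/4}+o(1). \tag{15}$$

Let $\xi$ be a standard Gaussian $N\times m$ matrix. Couple it with the uniform rotation $O$ so that $OV=\xi(\xi^T\xi)^{-1/2}$. Then $E\|OV-\xi/\sqrt N\|_F^2\to0$. The *block model* is
$$\bar{\mathbf x}_k=N^{-1/2}\xi\kappa_{l(k)}\mathbf s_k+\mathbf z_k, \tag{16}$$
with the same $\mathbf s_k,\mathbf z_k$ as the actual data.

*Lemma 1:* Fix $H\succeq0$ and $t\ge0$. Add to (16) observations of $\xi H^{1/2}$ and of $\sqrt{t/N}\,\xi\xi^T$ in independent standard Gaussian noise. For the combined observation,
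$$\frac2N\mathrm{KL}\to f(H,t):=\max_Q\{\bar J(Q)+\operatorname{tr}HQ+t\operatorname{tr}Q^2\}.$$
This holds for any fixed $\kappa_l$, even with different numbers of columns.

*Proof:* We first show that the limit in (13) equals
$$\max_{0\preceq G\prec I}\Big\{\operatorname{tr}\Lambda G-\operatorname{tr}\psi(-G)+\sum_\alpha\operatorname{tr}(M_\alpha^TGM_\alpha G)\Big\}. \tag{17}$$
It is at least (17), by (5). Conversely, the infimum in (13) is $-\infty$ if $\|G\|=1$, and is attained otherwise. At a minimizer, the matrix $G'=I-(I+\Lambda+\Lambda')^{-1}$ satisfies $G'\succeq G$ and $\operatorname{tr}\Lambda'(G'-G)=0$. The first two terms of (13) then equal $\operatorname{tr}\Lambda G'-\operatorname{tr}\psi(-G')$. The last term can only increase when $G$ is replaced by $G'$. This proves (17).

By F1), we may assume that $N=a\nu$. Let $\zeta_i$ consist of $a$ rows of $\xi$ and the $i$th source vector of each block. The observations then have the form required in F2). Let $Q$ be the average of the $a$ diagonal blocks of $G$ that belong to $\xi$, and let $r_l$ be the remaining diagonal blocks. The first and last terms of (17) add up to
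$$a\operatorname{tr}HQ+at\operatorname{tr}Q^2+\sum_l\operatorname{tr}(\kappa_l^TQ\kappa_lr_l).$$
Convexity and orthogonal invariance give
$$\operatorname{tr}\psi(-G)\ge a\operatorname{tr}\psi(-Q)+\sum_l\operatorname{tr}\psi(-r_l),$$
with equality for $G=\operatorname{diag}(Q,\dots,Q,r_1,\dots,r_L)$. Divide by $a$ and apply (5). ∎

### C. Proof of Theorem 2

For $h\in(0,1)$, add the observation $Y=\sqrt{hN}\,O\Phi_0+Z'$, where $Z'$ is independent standard Gaussian noise. Let $d_N(h)$ be $2/N$ times the KL of the window together with $Y$. By F1), (14), and Lemma 1,
$$d_N(h)-d_N(0)\le f(h\kappa_0\kappa_0^T,0)-f(0,0)+C\varepsilon+o(1).$$

Let $P=E\|\Pi O\Phi_0\|_F^2$. In an orthonormal basis of the estimated subspace, $\Pi Y$ has $p^2$ coordinates, whose total second moment is $p^2+hNP$. If $Y$ were pure noise, these coordinates would be standard Gaussian. The chain rule, data processing, and the maximum entropy property of the Gaussian law therefore give
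$$d_N(h)-d_N(0)\ge\frac{p^2}N\,\psi\!\left(\frac{hNP}{p^2}\right)=hP-o(1).$$

Let $Q_h$ attain $f(h\kappa_0\kappa_0^T,0)$. Then $\bar J(Q_h)\ge\bar J(\bar Q)-hB^2$, so Theorem 1 yields
$$f(h\kappa_0\kappa_0^T,0)-f(0,0)\le h\operatorname{tr}\kappa_0^TQ_h\kappa_0\le h(\bar P+Ch^{1/4}).$$
With (15), we obtain $P\le P^*+C(h^{1/4}+\varepsilon^{1/4}+\varepsilon/h)+o(1)$. Take $h=\sqrt\varepsilon$ and let $\varepsilon\to0$. ∎

### D. Proof of Theorem 3

By equivariance, we may rotate the trajectory by $O$. Shift the blocks so that they end where the record used in step 1 of the algorithm ends. The shift is at most $3b=o(N)$, so blocks $2,\dots,L$ remain in the window.

*1) Pruning.* Fix $\rho\in(0,1)$, and let $(Q^\circ,r^\circ)$ maximize
$$\Psi(Q,r)-\rho\delta\sum_l\operatorname{rank}r_l$$
for the block model. The maximum exists by upper semicontinuity. Since $\bar J(Q^\circ)\ge\bar J(\bar Q)-\rho pT$, Theorem 1 gives
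$$\operatorname{tr}\kappa_0^TQ^\circ\kappa_0\ge\bar P-C\rho^{1/4}. \tag{18}$$

Deleting an eigenvalue $x>0$ of $r_l^\circ$ lowers $\Psi$ by at most $\delta B^2x$ and lowers the penalty by $\delta\rho$. Hence every nonzero eigenvalue is at least $\rho/B^2$. Optimality under orthogonal conjugation of $r_l^\circ$ shows that it commutes with $\kappa_l^TQ^\circ\kappa_l$. If $F_l$ is an orthonormal basis of its range, then
$$F_l^T\kappa_l^TQ^\circ\kappa_l(I-F_lF_l^T)=0. \tag{19}$$

Put $\kappa_l^\circ=\kappa_lF_l$, $r_l=F_l^Tr_l^\circ F_l$, and $\mathbf s_k^\circ=F_{l(k)}^T\mathbf s_k$. The *pruned model* is
$$\mathbf x_k^\circ=N^{-1/2}\xi\kappa^\circ_{l(k)}\mathbf s_k^\circ+\mathbf z_k.$$
The pair $(Q^\circ,r)$ maximizes $\Psi$ for the pruned model, because no competitor there has a larger rank penalty. It therefore satisfies (7) with $\kappa_l^\circ$. In particular, $\operatorname{tr}Q^\circ\le TB^2$.

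From now on, $\Gamma(\cdot)$, $\Gamma=\Gamma(I)$, and the taper (11) refer to the $\kappa_l^\circ$. Blocks with $r^\circ_l=0$ are omitted. Padding with zero columns gives a taper of the form used by the algorithm and does not change (10).

For any data $\mathbf x$, the operator (10) equals $A_{\mathbf x}A_{\mathbf x}^*$, where
$$A_{\mathbf x}u=N^{-1/2}\sum_k\mathbf x_k(c_{l(k)}u_k)^T,\qquad(A_{\mathbf x}^*W)_k=N^{-1/2}c_{l(k)}^TW^T\mathbf x_k.$$
The map $\mathbf x\mapsto A_{\mathbf x}$ is linear. Since $\|c_l\|\le1$,
$$\|A_{\mathbf x}\|_F^2\le\frac pN\sum_k|\mathbf x_k|^2. \tag{20}$$

*2) The noise spectrum.* We claim that
$$\|A_{\mathbf z}\|\le1-\gamma/2+o(1),\qquad\gamma=\frac{\rho^2}{4B^4(1+B^2)}. \tag{21}$$
The gap $\gamma$ does not depend on $\varepsilon$.

Put $N_l=I+\kappa_l^{\circ T}\kappa_l^\circ$ and $Q'=I-(I+\Gamma(r)/2)^{-1}$. By (7), $Q'\succeq Q^\circ/2$. Define
$$\Sigma=(I+\Gamma)^{1/2}(I-Q')(I+\Gamma)^{1/2},\qquad g_l=N_l^{1/2}(I-r_l/2)N_l^{1/2}.$$
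Direct substitution gives
$$\Sigma^{-1}+\delta\sum_lc_lg_lc_l^T=I$$
and
$$g_l^{-1}+c_l^T\Sigma c_l=I-N_l^{-1/2}\left[\kappa_l^{\circ T}Q'\kappa_l^\circ-\tfrac12r_l(I-r_l/2)^{-1}\right]N_l^{-1/2}.$$
By (7), the bracket is at least
$$\tfrac12r_l\left[(I-r_l)^{-1}-(I-r_l/2)^{-1}\right]\succeq r_l^2/4.$$
Hence $g_l^{-1}+c_l^T\Sigma c_l\preceq(1-\gamma)I$.

Apply F3) with $\lambda=\sqrt{1-\gamma}$ and
$$\mathbf X=\begin{pmatrix}0&A_{\mathbf z}\\A_{\mathbf z}^*&0\end{pmatrix},\qquad\mathbf Y=(I_N\otimes\Sigma/\lambda)\oplus\bigoplus_k\lambda g_{l(k)}.$$
The matrix $\mathbf Y^{-1}+E[\mathbf{XYX}]$ is block diagonal. Its blocks are $\lambda(\Sigma^{-1}+\frac\nu N\sum_lc_lg_lc_l^T)$ and $\lambda^{-1}(g_l^{-1}+c_l^T\Sigma c_l)$, and each is at most $\lambda I$. Also $\sigma=O(1)$, $v^2=O(1/N)$, and $d=O(N)$. This proves (21).

*3) An ideal estimate.* For the analysis only, add to the pruned model the observation $Y=\xi(hQ^\circ)^{1/2}+Z'$. Let $\hat\xi$ and $\hat{\mathbf s}_k$ be the posterior means of $\xi$ and $\mathbf s_k^\circ$ given $(\mathbf x^\circ,Y)$. We show that, if $h=h_N\to0$ slowly enough,
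$$\hat\xi^T\xi/N\to Q^\circ,\qquad\hat\xi^T\hat\xi/N\to Q^\circ\qquad\text{in }L^2. \tag{22}$$
The device of adding auxiliary channels is standard; see [7].

Let $\xi'$ be a conditionally independent posterior sample, and put $G=\xi'^T\xi/N$. Consider the channels of Lemma 1 for the pruned model, with $H=hQ^\circ$. By F1), the derivatives of $\frac2N\mathrm{KL}$ in $h$ and in $t$, taken at $t=0$, are $E\operatorname{tr}Q^\circ G$ and $E\|G\|_F^2$. For fixed $h$, monotonicity of these derivatives gives
$$\liminf_NE\operatorname{tr}Q^\circ G\ge\frac{f(hQ^\circ,0)-f(0,0)}h\ge\operatorname{tr}Q^{\circ2},$$
$$\limsup_NE\|G\|_F^2\le\frac{f(hQ^\circ,h)-f(hQ^\circ,0)}h\le\operatorname{tr}Q_h^2,$$
where $Q_h$ attains $f(hQ^\circ,h)$. Thus
$$\limsup_NE\|G-Q^\circ\|_F^2\le\operatorname{tr}Q_h^2-\operatorname{tr}Q^{\circ2}.$$
By Theorem 1, $Q_h\to Q^\circ$ as $h\to0$. Both matrices in (22) are conditional expectations of $G$, so (22) follows.

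*4) The eigenvector equation.* The posterior density of $(\xi,\mathbf s^\circ)$ is smooth and decays rapidly. Its logarithmic gradient therefore has posterior mean zero. Write $\hat E$ for posterior expectation and $l=l(k)$. Then
$$\hat\xi=N^{-1/2}\sum_k\hat E[\mathbf z_k(\kappa_l^\circ\mathbf s_k^\circ)^T]+\hat E[Z'](hQ^\circ)^{1/2},\qquad\hat{\mathbf s}_k=N^{-1/2}\kappa_l^{\circ T}\hat E[\xi^T\mathbf z_k].$$
Substitute $\mathbf z_k=\mathbf x_k^\circ-N^{-1/2}\xi\kappa_l^\circ\mathbf s_k^\circ$. The matrices $N^{-1}\sum_k\kappa_l^\circ\mathbf s_k^\circ\mathbf s_k^{\circ T}\kappa_l^{\circ T}$ and $\xi^T\xi/N$ differ from $\Gamma$ and $I$ by $O(N^{-1/2})$ in $L^2$. Using the prior independence of $\xi$ and $\mathbf s^\circ$, and the fact that $\hat E$ contracts $L^2$, we get
$$\hat\xi(I+\Gamma)=N^{-1/2}\sum_k\mathbf x_k^\circ(\kappa_l^\circ\hat{\mathbf s}_k)^T+e,\qquad N_l\hat{\mathbf s}_k=N^{-1/2}\kappa_l^{\circ T}\hat\xi^T\mathbf x_k^\circ+e_k,$$
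where $E\|e\|_F^2=O(1+hN)=o(N)$ and $\sum_kE|e_k|^2=O(1)$.

Set $W=N^{-1/2}\hat\xi(I+\Gamma)^{1/2}$ and $u_k=N^{-1/2}N_l^{1/2}\hat{\mathbf s}_k$. The equations become
$$A_{\mathbf x^\circ}u=W+o(1),\qquad A_{\mathbf x^\circ}^*W=u+o(1), \tag{23}$$
with errors in Euclidean norm. By (22), $\|W\|_F^2\le C+o(1)$. Taking inner products in (23) gives $|u|^2=\|W\|_F^2+o(1)$.

We next restore the pruned part of the signal,
$$\mathbf y_k=\bar{\mathbf x}_k-\mathbf x_k^\circ=N^{-1/2}\xi\kappa_l(I-F_lF_l^T)\mathbf s_k.$$
The vectors $(I-F_lF_l^T)\mathbf s_k$ are centered, mutually independent, and independent of $(\xi,u,W)$. Averaging over them alone, the mean of $\|A_{\mathbf y}u\|_F^2$ is at most $B^2\|\xi\|^2|u|^2/N^2=o(1)$. The mean of $|A_{\mathbf y}^*W|^2$ is at most
$$\delta\sum_l\left\|F_l^T\kappa_l^T(\hat\xi^T\xi/N)\kappa_l(I-F_lF_l^T)\right\|_F^2,$$
which is $o(1)$ by (19) and (22). Hence (23) also holds for $A_{\bar{\mathbf x}}$.

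*5) The iteration finds $W$.* Choose a rational taper $\tilde c$ close to $c$, with $\tilde c_1=0$. It is active for all large $N$. Let $\tilde A$ be the operator built from $\tilde c$ and the actual data.

Changing the taper changes the operator by at most $\sum_l\|\tilde c_l-c_l\|\,\|X_l\|/\sqrt N$, where $X_l$ is the data matrix of block $l$ and $E\|X_l\|^2=O(N)$. Changing the data is controlled by (14) and (20). For $\tilde c$ close enough to $c$, we thus have $E\|\tilde A-A_{\bar{\mathbf x}}\|^2\le C\varepsilon^2+o(1)$. We work on the event
$$\|\tilde A-A_{\bar{\mathbf x}}\|\le\sqrt\varepsilon, \tag{24}$$
whose probability is at least $1-C\varepsilon-o(1)$. We also assume that $\sqrt\varepsilon\le\gamma/8$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\tilde A$. By (20), $\|A_{\bar{\mathbf x}}-A_{\mathbf z}\|_F$ is bounded in probability. Since $D\to\infty$, (21) gives
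$$\sigma_{D+1}\le\|A_{\mathbf z}\|+\sqrt\varepsilon+\frac{\|A_{\bar{\mathbf x}}-A_{\mathbf z}\|_F}{\sqrt D}\le1-\gamma/4,$$
outside an event of vanishing probability.

The residuals $e'=W-\tilde Au$ and $e''=u-\tilde A^*W$ have norms at most $C\sqrt\varepsilon+o(1)$. In singular coordinates,
$$(1-\sigma_i^2)W_i=e_i'+\sigma_ie_i''.$$
Let $W'$ be the part of $W$ on the singular values $\sigma_i\ge1-\gamma/8$. Then $\|W-W'\|_F\le C\sqrt\varepsilon/\gamma+o(1)$.

The coordinates of the $D$ starting matrices on the first $D$ left singular vectors form a square standard Gaussian matrix. With probability tending to one, its inverse has norm at most $N$, and the starting matrices have joint Frobenius norm at most $N$. Some linear combination of the final iterates then agrees with $W'$ on these $D$ coordinates. Its remaining part has norm at most
$$N^2\left(\frac{1-\gamma/4}{1-\gamma/8}\right)^{2D\lceil\ln N\rceil}\|W\|_F=o(1).$$
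The columns of this combination lie in the range of $U$. Therefore
$$\|(I-UU^T)W\|_F\le C\sqrt\varepsilon/\gamma+o(1).$$

Put $\hat\Phi=N^{-1/2}\hat\xi\kappa_0=W(I+\Gamma)^{-1/2}\kappa_0$. Using (22), we obtain
$$\begin{aligned}\|U^TO\Phi_0\|_F^2&\ge2\langle O\Phi_0,\hat\Phi\rangle-\|\hat\Phi\|_F^2-2B\|(I-UU^T)\hat\Phi\|_F\\&\ge\operatorname{tr}\kappa_0^TQ^\circ\kappa_0-C\sqrt\varepsilon/\gamma-o(1).\end{aligned}$$
The left side is nonnegative even when (24) fails. With (15) and (18), it follows that
$$E\|U^TO\Phi_0\|_F^2\ge P^*-C\left(\rho^{1/4}+\varepsilon^{1/4}+\sqrt\varepsilon/\gamma\right)-o(1). \tag{25}$$

*6) Selection within the pool.* Given $O$, the samples that form $\hat R$ are independent of $U$. By A3) and a variance calculation,
$$E\left\|\hat R-I-U^TO\Phi_0\Phi_0^TO^TU\right\|\le o(1)+C(D^3+p)/\sqrt b=o(1).$$
The matrix $U^TO\Phi_0\Phi_0^TO^TU$ has rank at most $p$. The principal $p$-dimensional subspace of $\hat R$ captures its whole trace, up to $2p$ times the norm above. Hence (25) also holds for $E\|\Pi O\Phi_0\|_F^2$. Let $\varepsilon\to0$ and then $\rho\to0$. ∎

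### E. Proof of Theorem 4

The $K_i$ are continuous, so A1)–A3) hold. For a small $\delta$, take $\kappa_l$ with $\kappa_l^T\kappa_{l'}=\operatorname{diag}(K_i(\delta(l-l')))$. Consider (3) with weights $\delta$ and matrices $\kappa_1,\dots,\kappa_L$. Let $F_L$ be its maximum, $Q_L$ its maximizer, and $\pi_L=\operatorname{tr}\kappa_L^TQ_L\kappa_L$.

Convergence of the Gram matrices implies that, up to an isometry and a vanishing error, the $\kappa_l$ are values of the trajectory at spacing $\delta N$. By (8) and Theorem 1, the limits $F(T)=\lim_N\max J$ and $P(T)$ therefore exist. With $L=\lfloor T/\delta\rfloor$, they satisfy
$$|F(T)-F_L|\le(T+1)\eta(\delta),\qquad\lim_{\delta\to0}\pi_L=P(T), \tag{26}$$
where $\eta(\delta)\to0$ as $\delta\to0$, independently of $T$.

In the block model, different sources span orthogonal subspaces. The cost is invariant under a sign change on any one of them, so its unique maximizer is block diagonal. The problem thus splits over the sources. We may take $p=1$ and drop the index $i$.

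Evaluating the costs for $L-1$ and $L+1$ blocks at $Q_L$ gives
$$F_L-F_{L-1}\le\delta\psi(\pi_L)\le F_{L+1}-F_L+2B\delta|\kappa_{L+1}-\kappa_L|.$$
Sum over $L$ and let $\delta\to0$. Dominated convergence yields
$$F(T)=\int_0^T\psi(P(t))\,dt.$$
An estimator for a shorter window is also one for a longer window, so Theorems 2 and 3 show that $P$ is nondecreasing. It is also bounded. Hence $\psi(P(\infty))=\lim_{T\to\infty}F(T)/T$, and it remains to compute this limit.

The Toeplitz matrix $\mathbf T=\delta[K(\delta(l-l'))]$ has the symbol $S_\delta(f)=\sum_jS(f+j/\delta)$ on $|f|\le1/(2\delta)$. Extend $S_\delta$ by zero, and let $\mathcal E_\delta$ be the right side of (12) for $S_\delta$. Maximizing (6) first over $Q$ gives
$$F_L=\max_r\Big\{\operatorname{tr}(\mathbf{RT})-\ln\det(I+\mathbf{RT})-\delta\sum_l\psi(-r_l)\Big\},\qquad\mathbf R=\operatorname{diag}(r_l).$$

For constant $r$, Szegő's theorem [19] states that $L^{-1}\ln\det(I+r\mathbf T)\to\delta\int\ln(1+rS_\delta)\,df$. Hence $\liminf_LF_L/(\delta L)\ge\mathcal E_\delta$.

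For the reverse bound, replace each $r_l$ by $\min(x,r_l)$ and increase $x$ from zero. The derivative of $\ln\det(I+\mathbf{RT})$ in its $l$th weight is $[\mathbf T(I+\mathbf{RT})^{-1}]_{ll}$. This is the posterior variance of the $l$th term of a stationary Gaussian sequence with symbol $S_\delta$, observed at signal-to-noise ratios at most $x$. It is therefore at least the Wiener smoothing error $\delta\int S_\delta/(1+xS_\delta)\,df$. Integrating in $x$ gives
$$\ln\det(I+\mathbf{RT})\ge\delta\sum_l\int\ln(1+r_lS_\delta)\,df.$$
Since $\operatorname{tr}(\mathbf{RT})=\delta\sum_l\int r_lS_\delta\,df$, it follows that $F_L\le\delta L\,\mathcal E_\delta$.

Thus $F_L/(\delta L)\to\mathcal E_\delta$. Finally, $S_\delta\to S$ in $L^1$ and $\psi$ is 1-Lipschitz on $[0,\infty)$, so $\mathcal E_\delta$ tends to the right side of (12). By (26), so does $F(T)/T$. ∎
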